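# Private Stream Monitoring Without Foresight: Competing with the Best Safe Zones in Hindsight

Claude

*Autonomous unpublished manuscript*

***Abstract*—A differentially private monitor based on safe zones spends privacy budget whenever a zone is violated, so its lifetime depends on how well the coordinator guesses the zones. We ask how much is lost by having to guess.**

**Consider $k$ nodes holding $d$-dimensional statistics of $L_1$-sensitivity $\Delta$, and an arbitrary threshold condition on their mean. Suppose that the streams are fixed in advance and that, in hindsight, $b$ assignments of ball-shaped zones cover all $T$ rounds. Let $R$ bound the statistics and the balls. We give an online monitor with error margin $\gamma\le R$ in which every node sends $O(bd\log(dR/\gamma))$ reports, regardless of $k$. Its privacy parameter is this number times $\Delta/\gamma$ times one logarithmic factor. The coordinator's computation and its messages to the nodes are not restricted.**

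**For two nodes, $d\ge2$, small margins and long horizons, these bounds are optimal in the worst case over statistics: the budget needed by an $\epsilon$-differentially private monitor of any kind is $\Theta(b\,d\log(R/\gamma)\log T\cdot\Delta/\gamma)$. If the hindsight zones may be arbitrary convex sets, the required budget becomes exponential in $d$.**

## I. Introduction

Many monitoring tasks ask whether a function of the average of distributed vectors has crossed a threshold. Geometric monitoring [2] answers such questions by giving each node a *safe zone*. While every local vector stays in its zone, the global condition holds and the nodes remain silent.

Friedman, Sharfman, Keren and Schuster [1] showed that this silence also protects privacy. Their algorithm charges a whole run of silent rounds to the privacy budget once, and halts after a fixed number of violations. They measured the resulting lifetime experimentally, and found it shorter than that of a monitor run by a trusted third party.

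That lifetime depends on the streams and on the coordinator's choice of zones. The choice can matter a great deal. There are streams on which the rule of [1] keeps incurring violations, although one fixed assignment of balls would have lasted forever (Example 3.1). This suggests a question: *how much additional budget does a monitor need in order to live as long as one whose zones were chosen with knowledge of the future?*

Three difficulties arise. The admissible region is arbitrary, so averaging two good assignments can give an unsafe one. Every node has its own budget, so a bound on the total number of violations is not enough. Finally, a private report contains noise whose length grows with the dimension.

We overcome these difficulties and show that the resulting bound cannot be improved. Our contributions are as follows.

- **A competitive monitor.** For any threshold condition and any number of nodes, each node sends $O(d\log(dR/\gamma))$ reports per assignment of balls used in hindsight. Here $R$ bounds the statistics and the balls, and $\gamma\le R$ is the error margin. For streams fixed in advance, the monitor is private, and the cost of one report depends on $d$ only logarithmically (Theorems 5.5 and 5.6). We do not bound the coordinator's running time or minimize its outgoing messages.
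- **A matching lower bound.** Take two nodes, $d\ge2$, $\Delta\le\gamma\le R/(50d^2)$ and $T\ge(bR/\Delta)^4$. For a suitable statistic, both the number of reports and the pure differential privacy budget are optimal up to constants (Theorem 6.2). In this range the worst-case budget is $\Theta(d\log(R/\gamma))$ times what the trusted-party baseline spends.
- **A limit on zone shapes.** On long streams, competing with a single assignment of arbitrary convex zones can require $(R/64\gamma)^{(d-1)/2}$ reports, up to a constant, and a correspondingly large budget (Theorem 6.3).

Section II reviews earlier work, Section III defines the problem, and Section IV collects tools. Section V gives the monitor, Section VI proves the lower bounds, and Section VII discusses what remains open.

## II. Related Work

Safe zones originate in geometric monitoring [2]. Keren et al. [3] fit a separate zone to the data distribution of each node. Samoladas and Garofalakis [4] certify the global condition through a sum of local function values. We borrow this form of certificate and learn the functions online.

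Yi and Zhang [5] introduced competitive analysis for tracking. They consider one observer whose vector must be tracked within a given distance, and use geometric search to obtain a ratio of $O(d^2\log(dr))$ for distance $r$ on the integer grid. Tang, Li and Tao [6] treat scalar aggregates of several observers. Mäcker, Malatyali and Meyer auf der Heide [7] treat top-$k$ queries, and their model, like ours, allows several exchanges per round. These works concern specific queries, count total messages, and do not address privacy. We know of no earlier competitive guarantee for arbitrary threshold functions.

Our coordinator runs a cutting-plane method based on the polar volume, whose logarithm is the universal barrier of Nesterov and Nemirovskii [8]. The closest optimization result is that of Dong et al. [9], who use barriers to bound the *total* number of oracle calls over the blocks of a decomposable problem. We need a bound for *each* block. We obtain it by combining a power of the polar volume with multiplicative weights in the spirit of [10].

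Our privacy tools are the Laplace mechanism [11] and the sparse vector technique [12]. Pairing the latter with a mistake-bounded learner is the idea behind private multiplicative weights [13]. For running counts, tree mechanisms [14], [15] give error polylogarithmic in time. They do not apply to the general statistics allowed in [1] and here.

Our lower bound uses the link between privacy and information due to McGregor et al. [16], and the direct-sum and cut-and-paste arguments of Bar-Yossef et al. [17]. Cohen et al. [18] prove a logarithmic lower bound for a single centralized threshold monitor.

## III. Scenario and Goals

There are $k$ nodes and a coordinator. In each round $t\le T$, node $i$ receives one element and computes $v_i(t)=g(S_i(t))\in\mathbb R^d$ from its stream prefix $S_i(t)$. The statistic $g$ is public and satisfies $\|g(S)\|\le R$. Replacing one element of $S$ changes $g(S)$ by at most $\Delta$ in the $L_1$ norm. All unmarked norms and distances are Euclidean, and a bar denotes an average over nodes.

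The query is given by two nonempty sets with $A_0\cup A_1=\mathbb R^d$. Typically $A_0$ is the admissible region, where a function is at most its threshold, and $A_1$ is the complement. The sets may overlap, which covers the error margins of [1].

*Definition 3.1 (Hindsight cost):* An *assignment* with label $s\in\{0,1\}$ consists of closed balls $B(c_i,r_i)$, with $\|c_i\|\le R$ and $0\le r_i\le R$, such that $B(\bar c,\bar r)\subseteq A_s$. It *covers* round $t$ if $v_i(t)\in B(c_i,r_i)$ for all $i$. We write $\mathrm{OPT}(t)$ for the least number of intervals that partition rounds $1,\dots,t$ so that each interval is covered by one assignment.

The zones of [1] have equal radii. We allow the benchmark unequal ones.

*Example 3.1:* Let $A_0$ be the unit disc, and let $v_1=-v_2$ travel around the circle of radius $0.9$ about the origin. Giving both nodes the unit disc covers every round, so $\mathrm{OPT}(t)=1$. The rule of [1] instead centers a unit disc at each node's latest position. Even without noise, this causes a violation in every revolution.

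### A. Threat Model and Privacy Goals

Nodes communicate with the coordinator, possibly several times in a round. Each party has private coins. The *transcript* contains all messages, their timing, the outputs, and any shared randomness.

A monitor is *$\epsilon$-differentially private* if replacing one element of one stream changes the probability of any set of transcripts by a factor of at most $e^\epsilon$. Our algorithm protects each node even if all other parties deviate from the protocol. Our lower bounds need privacy only in honest executions.

### B. Performance Goals

In each round the coordinator either outputs a label or halts for good.

*Definition 3.2:* A *$(b,\gamma,\beta)$-monitor* satisfies both of the following with probability at least $1-\beta$, on any streams fixed in advance.

- **Accuracy.** Whenever it outputs $s$ in round $t$, we have $\mathrm{dist}(\bar v(t),A_s)\le\gamma$.
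- **Uptime.** It does not halt in a round $t$ with $\mathrm{OPT}(t)\le b$.

## IV. Background

### A. Differential Privacy Tools

Let $\mathrm{Lap}(\sigma)$ have density proportional to $e^{-|x|/\sigma}$. It exceeds $\sigma\Lambda$ in absolute value with probability $e^{-\Lambda}$. Adding it to each coordinate of a vector of $L_1$-sensitivity $\Delta$ costs $\Delta/\sigma$ in privacy [11].

The *sparse vector test* [12] draws $\alpha\sim\mathrm{Lap}(\sigma)$ once. It receives adaptively chosen queries of sensitivity $\Delta$ and adds fresh $\mathrm{Lap}(\sigma)$ noise to each. It stops at the first noisy value that reaches a fixed threshold plus $\alpha$.

One run costs $3\Delta/\sigma$. Indeed, raising $\alpha$ by $\Delta$ preserves all silent answers on an adjacent input, and raising the last noise term by $2\Delta$ preserves the stopping answer.

### B. Polar Volumes

For $U\subseteq\mathbb R^m$, let $U^\circ=\{y:\langle u,y\rangle\le1\text{ for all }u\in U\}$. For a convex body $V$, define
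$$F_V(x)=\mathrm{Vol}\big((V-x)^\circ\big)^{-1/(m+1)}\quad(x\in\operatorname{int}V),$$
and set $F_V=0$ on the boundary. The function is continuous on $V$. To see this at the boundary, note that $(V-x)^\circ$ contains a ball of radius $1/\operatorname{diam}V$ and a vector of length $1/\mathrm{dist}(x,\partial V)$.

We use a standard change of variables. Let $x\in\operatorname{int}V$, let $\theta$ be any point, and put $h=x-\theta$. Every $y\in(V-\theta)^\circ$ has $\langle h,y\rangle<1$. The map $y\mapsto y/(1-\langle h,y\rangle)$ sends $(V-\theta)^\circ$ injectively into $(V-x)^\circ$, with Jacobian $(1-\langle h,y\rangle)^{-(m+1)}$. Hence
$$F_V(x)^{-(m+1)}\ \ge\ \int_{(V-\theta)^\circ}(1-\langle h,y\rangle)^{-(m+1)}\,dy. \tag{1}$$
If $\theta\in\operatorname{int}V$, the map is onto and equality holds.

## V. Monitoring Against the Best Zones in Hindsight

### A. The Trusted Baseline

A trusted party can run the sparse vector test on $\mathrm{dist}(\bar v(t),A_s)$, flipping the label $s$ whenever the test stops. With high probability it flips only when $\bar v(t)\notin A_s$, hence at most once in each hindsight interval. This gives a $(b,\gamma,\beta)$-monitor with $\epsilon=O(b\Delta\log(T/\beta)/\gamma)$.

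### B. Outline and Certificates

Our monitor works in phases. A phase guesses the label and tries to learn zones for it. Each violation removes some candidate zones for the violating node. The coordinator may then move *all* zones, which costs the other nodes no privacy.

Assume $\gamma\le R$ and rescale so that $R=1$. Set
$$\eta=\gamma/7,\qquad m=d+2,\qquad \lambda=(e/2)^{1/(m+1)},$$
$$M=\big\lceil4(m+1)\ln(2\sqrt d/\eta^4)\big\rceil,\qquad N=2bM,\qquad \Lambda=2\ln(2kNT/\beta),\qquad \sigma=\frac{\eta}{2\Lambda}.$$

For $\theta=(a,w,q)\in\mathbb R\times\mathbb R^d\times\mathbb R$, let
$$\varphi_\theta(x)=a\|x\|^2+\langle w,x\rangle+q,\qquad Z(\theta)=\{x:\varphi_\theta(x)\le0\}.$$
If $a>0$, then $Z(\theta)$ is a ball or is empty. The distance to an empty zone is $\infty$.

Let $\Theta_s$ be the set of tuples $(\theta_1,\dots,\theta_k)$ such that
$$\sum_i\varphi_{\theta_i}(x_i)\ge2k\eta\quad\text{whenever}\quad\mathrm{dist}(\bar x,A_s)>4\eta. \tag{2}$$
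Each choice of $x_1,\dots,x_k$ imposes a linear inequality on the tuple. Thus $\Theta_s$ is closed and **convex, whatever the shape of $A_s$**. Every assignment of balls yields a point of this set.

*Lemma 5.1:* Given an assignment with label $s$, put $\rho_i=r_i+3\eta$ and define $\theta_i^*$ by
$$\varphi_{\theta_i^*}(x)=\|x-c_i\|^2/\rho_i-\rho_i.$$
Then $\theta^*\in\Theta_s$. Moreover, with $\kappa=\eta/\sqrt d$, each ball $B(\theta_i^*,\kappa)$ lies in
$$V^0=\{\theta=(a,w,q):\|\theta\|\le1/\eta,\ a\ge0\}.$$

*Proof:* We have $\varphi_{\theta_i^*}(x)\ge2(\|x-c_i\|-\rho_i)$. If $\mathrm{dist}(\bar x,A_s)>4\eta$, then $\|\bar x-\bar c\|>\bar r+4\eta$. Summing and using the triangle inequality gives (2).

Since $3\eta\le\rho_i\le10/7$, the leading coefficient of $\theta_i^*$ is at least $0.7$, and $\|\theta_i^*\|\le\sqrt6/(3\eta)$. The inclusion follows from $\kappa\le\eta\le1/7$. ■

### C. Local Monitoring

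```
Algorithm 1: Node i
Draw α ~ Lap(σ).
To check a zone Z in round t, if fewer than N reports have been sent:
1: v ← g(S_i(t)); draw α' ~ Lap(σ)
2: if dist(v,Z) + α' < 2η + α then stay silent
3: else
4:     ṽ ← v + Lap(σ)^d
5:     H ← Σ_j min{(ṽ_j − v_j)², η²/4} + Lap(ησ)
6:     report (ṽ,H) and redraw α
```

The noise in $\tilde v$ has length about $\sigma\sqrt d$, which may far exceed the margin. The scalar $H$ estimates its squared length, so that the coordinator can subtract it. From a report the coordinator forms
$$y=\big(\|\tilde v\|^2-H+2\eta^2,\ \tilde v,\ 1\big)\in\mathbb R^m.$$

*Lemma 5.2:* Suppose a node with vector $v$ reports while checking $Z(\theta)$, where $\theta$ has a positive leading coefficient and $\mathrm{dist}(v,Z(\theta))\ge\eta$. Write $\varphi_\theta(x)=a(\|x-c\|^2-p)$ and $\xi=\tilde v-v$. Assume that
$$\|\xi\|_\infty\le\eta/2,\qquad\big|\|\xi\|^2-H\big|\le\eta^2,\qquad|\langle\xi,v-c\rangle|\le\eta\|v-c\|.$$
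Then $\langle\theta,y\rangle\ge0$.

If also $v\in B(c_i,r_i)$ and $|\langle\xi,v-c_i\rangle|\le\eta\|v-c_i\|$, then $\langle x,y\rangle\le0$ for every $x\in B(\theta_i^*,\kappa)$.

*Proof:* With $D=\|v-c\|$,
$$\langle\theta,y\rangle/a=D^2+2\langle\xi,v-c\rangle+(\|\xi\|^2-H)+2\eta^2-p.$$
Therefore
$$(D-\eta)^2-p\ \le\ \langle\theta,y\rangle/a\ \le\ (D+\eta)^2+2\eta^2-p. \tag{3}$$
Either $p<0$ or $D\ge\sqrt p+\eta$. In both cases the left side is nonnegative.

Now apply the right inequality of (3) to $\theta_i^*$, for which $a=1/\rho_i$, $p=\rho_i^2$ and $D\le r_i$. It gives
$$\langle\theta_i^*,y\rangle\le(-4\eta r_i-6\eta^2)/\rho_i\le-2\eta.$$
The first coordinate of $y$ has absolute value at most $1+\eta\sqrt d+3\eta^2$, and $\|\tilde v\|\le1+\eta\sqrt d/2$. So $\|y\|\le2\sqrt d$, and moving from $\theta_i^*$ by at most $\kappa$ adds at most $2\eta$. ■

### D. The Coordinator

The coordinator keeps a body $V_i$ of candidate parameters for each node, and the number $n_i$ of its reports in the current phase. A node with $n_i=M$ is *retired* until the phase ends. Zones are chosen by maximizing
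$$\Psi(\theta)=\sum_i\lambda^{n_i}F_{V_i}(\theta_i)\qquad\text{over }\theta\in\Theta_s\cap(V_1\times\dots\times V_k).$$
The weights favor nodes that have already reported often.

```
Algorithm 2: Coordinator
1: t ← 1
2: for phase = 1, ..., 2b do
3:     s ← phase mod 2; for all i, V_i ← V⁰ and n_i ← 0
4:     while at most η²k nodes are retired, and
             some θ ∈ Θ_s has θ_i ∈ int V_i for all i, do
5:         θ ← a maximizer of Ψ
6:         every non-retired node i checks Z(θ_i) in round t
7:         if no node reports then output s for round t; t ← t+1
8:         else for every reporting node i, with its vector y:
9:             V_i ← V_i ∩ {x : ⟨x,y⟩ ≤ 0}; n_i ← n_i+1
10: halt
```

The next lemma is the key to the per-node bound. After a cut through $\theta$, the function $F$ lies below its old tangent at $\theta$ even when multiplied by $\lambda$. This holds wherever $\theta$ is in the body, not only near its center.

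*Lemma 5.3:* Let $V\subset\mathbb R^m$ be a convex body and $\theta\in\operatorname{int}V$. Then $F_V$ is differentiable at $\theta$. Its tangent affine function $G$ at $\theta$ satisfies:

(a) $F_V\le G$ on $V$. In particular, $F_V$ is concave.

(b) If $y_0\ne0$ and $V'\subseteq V\cap\{x:\langle x-\theta,y_0\rangle\le0\}$ is a convex body, then $\lambda F_{V'}\le G$ on $V'$.

*Proof:* Let $Q=(V-\theta)^\circ$, with centroid $z$. Differentiating the equality case of (1) gives
$$G(\theta+h)=F_V(\theta)(1-\langle h,z\rangle).$$
Jensen's inequality applied to (1) gives (a).

For (b), it suffices by continuity to consider $x=\theta+h\in\operatorname{int}V'$. Take $\|y_0\|=1$ and put
$$\mu=1-\langle h,z\rangle>0,\qquad\omega(y)=(m+1)\langle h,y-z\rangle/\mu.$$
The affine function $\omega$ has mean zero on $Q$. Because $\langle h,y_0\rangle<0$, it decreases in direction $y_0$ at some rate $\zeta>0$.

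The polar $(V'-\theta)^\circ$ contains $Q'=Q+\mathbb R_{\ge0}\,y_0$. On $Q'$,
$$(1-\langle h,y\rangle)^{-(m+1)}=\mu^{-(m+1)}\Big(1-\frac{\omega(y)}{m+1}\Big)^{-(m+1)}\ge\mu^{-(m+1)}e^{\omega(y)}.$$

Consider a chord of $Q$ parallel to $y_0$, with length $l$ and midpoint $p$. In $Q'$ it extends to a ray. The integral of $e^\omega$ along that ray is
$$e^{\omega(p)+\zeta l/2}/\zeta\ \ge\ (e/2)\,l\,e^{\omega(p)},$$
since $e^u\ge eu$. The mean of $\omega(p)$ over chords, weighted by length, is the mean of $\omega$ on $Q$, which is zero. By Jensen's inequality, $\int_{Q'}e^\omega\ge(e/2)\mathrm{Vol}(Q)$.

Applying (1) to $V'$ now yields $F_{V'}(x)^{-(m+1)}\ge(e/2)\,G(x)^{-(m+1)}$, which is (b). ■

*Lemma 5.4:* The maximizer in line 5 has $\theta_i\in\operatorname{int}V_i$ for all $i$. If $\langle\theta_i,y\rangle\ge0$ for each reporting node, and the updated bodies have nonempty interiors, then line 9 does not increase the maximum of $\Psi$.

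*Proof:* A maximizer exists by compactness. Let $x\in\Theta_s$ have all its blocks interior, and put $\theta^u=(1-u)\theta+ux$ for $0<u<1$.

Since $V_i-\theta_i^u\supseteq u(V_i-x_i)$, we have $F_{V_i}(\theta_i^u)\ge u^{m/(m+1)}F_{V_i}(x_i)$. So a boundary block of $\theta$ would gain at least a constant times $u^{m/(m+1)}$. By concavity, the other blocks lose $O(u)$. For small $u$ this contradicts maximality.

Let $G_i$ be the tangent of $F_{V_i}$ at $\theta_i$, and let primes denote the updated state. For every $x$ that is feasible after the update,
$$\sum_i\lambda^{n_i'}F_{V_i'}(x_i)\ \le\ \sum_i\lambda^{n_i}G_i(x_i)\ \le\ \Psi(\theta).$$
The first inequality is Lemma 5.3, with part (b) for reporting nodes and part (a) for the others. The second is first-order optimality of $\theta$ on the old convex feasible set. ■

### E. Accuracy and Privacy Guarantees

*Theorem 5.5 (Accuracy and uptime):* For any $k,d,b,T$, any sets $A_0,A_1$ and statistic $g$ as in Section III, and any $\gamma\le R$ and $\beta\in(0,1)$, Algorithms 1 and 2 form a $(b,\gamma,\beta)$-monitor. Each node sends at most $N=O(bd\log(dR/\gamma))$ reports.

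*Proof:* There are at most $2b$ phases, with at most $M$ reports per node in each. In particular, a node that is asked to check has sent fewer than $N$ reports.

Let $t^*\le T$ be the last round with $\mathrm{OPT}(t^*)\le b$. Fix an optimal partition of rounds $1,\dots,t^*$ and its assignments. These do not depend on the algorithm's coins.

**The noise.** For a unit vector $u$ and $\xi\sim\mathrm{Lap}(\sigma)^d$,
$$\mathbb E\,e^{\langle\xi,u\rangle/2\sigma}=\prod_j(1-u_j^2/4)^{-1}\le4/3.$$
Thus $\Pr[|\langle\xi,u\rangle|>\eta]\le\frac83e^{-\Lambda}$.

Call an execution *good* if two conditions hold. First, every Laplace variable used is at most $\Lambda$ times its scale in absolute value. Second, every report has $|\langle\xi,u\rangle|\le\eta$ in the two directions needed by Lemma 5.2, namely those from the current center and, for $t\le t^*$, from the hindsight center. Both directions are determined before $\xi$ is drawn.

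There are at most $kN$ reports and at most $k(T+kN)$ checks. The execution therefore fails to be good with probability at most
$$\big(k(T+kN)+kN(d+8)\big)e^{-\Lambda}\le\beta.$$

In a good execution, a silent node is within $3\eta$ of its zone, and a reporting node is at distance at least $\eta$ from it. The truncation in line 5 of Algorithm 1 is inactive, so the noise hypotheses of Lemma 5.2 hold.

**Accuracy.** Suppose $s$ is output in round $t$. For each non-retired node, pick $x_i\in Z(\theta_i)$ within $3\eta$ of $v_i(t)$. For each retired node take $x_i=v_i(t)$, so that $\varphi_{\theta_i}(x_i)\le\sqrt3/\eta$. Then
$$\sum_i\varphi_{\theta_i}(x_i)\le\eta^2k\cdot\sqrt3/\eta<2k\eta.$$
By (2), $\mathrm{dist}(\bar x,A_s)\le4\eta$. Hence $\mathrm{dist}(\bar v(t),A_s)\le7\eta=\gamma$.

**Uptime.** We claim that a phase with label $s$ cannot both start and end inside one hindsight interval with label $s$.

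Let $\theta^*\in\Theta_s$ be the certificate of that interval. By Lemmas 5.1 and 5.2, $B(\theta_i^*,\kappa)\subseteq V_i$ throughout the interval. So the second condition in line 4 continues to hold.

Let $F_0=\mathrm{Vol}(B(0,\eta/2))^{-1/(m+1)}$, with the ball taken in $\mathbb R^m$. Since $V^0$ has diameter at most $2/\eta$, we have $F_{V^0}\le F_0$. By Lemmas 5.2 and 5.4, $\Psi(\theta^*)\le kF_0$ at all times. On the other hand, $(V_i-\theta_i^*)^\circ\subseteq B(0,1/\kappa)$, so
$$F_{V_i}(\theta_i^*)\ge F_0\,(\kappa\eta/2)^{m/(m+1)}\ge F_0\,\frac{\eta^2}{2\sqrt d}.$$
Our choice of $M$ gives $\lambda^M\ge2\sqrt d/\eta^4$. Each retired node thus contributes at least $F_0/\eta^2$ to $\Psi(\theta^*)$, and at most $\eta^2k$ nodes are retired. This proves the claim.

Two consecutive phases use both labels, so every completed pair of phases crosses a boundary between hindsight intervals. Disjoint pairs cross different boundaries. There are at most $b-1$ boundaries, so $2b$ phases cannot be completed by round $t^*$. ■

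The same proof applies with all noise and the limits on phases and reports removed. It gives a deterministic monitor in which each node sends at most $2M\cdot\mathrm{OPT}(t)$ reports by round $t$, for every $t$.

*Theorem 5.6 (Privacy):* Whatever the other parties do, Algorithm 1 is $\epsilon$-differentially private with
$$\epsilon=\frac{70N\Lambda\Delta}{\gamma}=O\!\left(\frac{b\,d\,\Delta}{\gamma}\,\log\frac{dR}{\gamma}\,\log\frac{kNT}{\beta}\right).$$

*Proof:* For any nonempty set $Z$, the query $\mathrm{dist}(v,Z)$ has sensitivity at most $\Delta$. An empty zone triggers a report independently of the data. The node therefore executes at most $N$ runs of the sparse vector test, each costing $3\Delta/\sigma$. Changing the zone during a run only changes the next query.

Releasing $\tilde v$ costs $\Delta/\sigma$. Given $\tilde v$, the truncated sum in line 5 is $\eta$-Lipschitz in $v$ for the $L_1$ norm, so releasing $H$ costs a further $\Delta/\sigma$. Composition gives $5N\Delta/\sigma=70N\Lambda\Delta/\gamma$. ■

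## VI. Lower Bounds

The bounds in this section apply to all monitors, including those that use no safe zones and inspect the raw streams. Take $k=2$ and rescale so that $R=2$. Let $A_0$ be the closed unit ball, let $A_1$ be its complement, and put $\delta=2\gamma\le1/16$.

### A. Test Streams

The construction has $J$ *stages*, grouped into consecutive *epochs*. Stage $j$ has a unit vector $u_j$ and an offset vector $o_j$. It contains $L=2^\ell$ *slots*. In each slot a node may *claim* extra room in direction $u_j$, and a breach occurs exactly when both nodes claim.

An element is a string of $JL$ bits. Its role depends on its position.

- The first $K$ elements are *keys*, with one bit for each slot.
- A slot lasts $K$ rounds. Each of its elements supplies one *pad* bit.
- The slots of a stage are followed by $W$ elements, each supplying a *sign* $\pm1$.

Let $p_j$ be the sum, over earlier stages $j'$ of the same epoch, of $o_{j'}$ times the average sign of stage $j'$. In the last round of a slot of stage $j$, the statistic is
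$$g=p_j+(1-3\delta+4\delta x)\,u_j,$$
where $x$ is the fraction of indices $i\le K$ for which the $i$-th pad bit differs from the $i$-th key's bit for this slot. In all other rounds $g=0$.

The sensitivity is at most $\Delta$ provided that, for all $j$,
$$K\ge4\delta\|u_j\|_1/\Delta\qquad\text{and}\qquad W\ge2\|o_j\|_1/\Delta.$$

We generate inputs as follows. Each node independently draws a uniform key and receives $K$ copies of it. In each slot, all its pad bits equal the key bit XOR the desired claim $x\in\{0,1\}$. The keys are independent of the claims, so a node learns nothing about future claims.

In stage $j$, all signs of node 1 equal some $z_j\in\{\pm1\}$, and all signs of node 2 equal $-z_j$. The vectors $p_j$ then cancel. With claims $x$ and $x'$, the mean is
$$\bar v=\big(1-3\delta+2\delta(x+x')\big)u_j.$$
Accuracy forbids output 1 if $x+x'\le1$, and forbids output 0 if $x+x'=2$.

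The *owner* of stage $j$ is node 1 if $z_j=1$, and node 2 otherwise. An input is *regular* if, in every stage, the owner claims from some slot $\tau_j\in[L]$ onward and the other node never claims.

*Lemma 6.1:* Suppose that on every input, with probability at least $15/16$, a monitor is accurate and, if the input is regular, does not halt. Then:

(a) if it is $\epsilon$-differentially private, $\epsilon\ge J\ell/(64K)$;

(b) on some regular input, one node sends at least $7J/32$ messages in expectation.

*Proof:* (a) Draw all $z_j$ and $\tau_j$ independently and uniformly, and let $\Pi$ be the transcript. We bound $I(\tau;\Pi\mid z)$, measured in nats, from both sides.

**Upper bound.** The collection $X$ of all pad bits is independent of $(\tau,z)$. Given $(X,z)$, the input differs from a fixed reference input only in the $2K$ key elements. By group privacy, the transcript's likelihood ratio to that of the reference input is at most $e^{2K\epsilon}$. Hence
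$$I(\tau;\Pi\mid z)\le I(\tau;\Pi\mid z,X)\le2K\epsilon. \tag{4}$$

**Lower bound.** Let $\Pi_j$ be the transcript through the last slot of stage $j$. The chain rule, together with the independence of later signs, gives
$$I(\tau;\Pi\mid z)\ge\sum_jI(\tau_j;\Pi_j\mid z_{\le j},\tau_{<j}). \tag{5}$$

Fix $z_{<j}$ and $\tau_{<j}$, and reveal the binary digits of $\tau_j-1$ from the most significant one. A prefix of digits specifies a dyadic interval of slots. The next digit selects its first half $I^-$ or its second half.

Consider the transcript through the end of $I^-$. Let $P_{xx'}$ be its law, where a subscript 1 means that the corresponding node starts claiming at an independent uniform slot of $I^-$. A subscript 0 means that the node has not yet claimed in this stage. The next digit selects between $P_{10}$ and $P_{00}$ if $z_j=1$, and between $P_{01}$ and $P_{00}$ otherwise.

The two streams are independent in each of the four experiments. The probability, or density, of a transcript factors into one term for each party. Thus $P_{10}P_{01}=P_{00}P_{11}$ pointwise.

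Let $E$ be the event that the monitor has halted or output 1 by the end of $I^-$. Then $P_{00}(E)\le1/16$ and $P_{11}(E)\ge15/16$. Applying Cauchy–Schwarz on $E$ and on its complement gives
$$\int\min(P_{10},P_{01})\le\int\sqrt{P_{10}P_{01}}=\int\sqrt{P_{00}P_{11}}\le\tfrac14+\tfrac14.$$
In total variation distance, therefore,
$$\mathrm{TV}(P_{10},P_{00})+\mathrm{TV}(P_{01},P_{00})\ge\tfrac12.$$

By Pinsker's inequality, a sample from one of two equally likely laws carries at least $\mathrm{TV}^2/2$ nats about the choice. Averaging over $z_j$, each digit contributes at least $1/32$. So (5) is at least $J\ell/32$, and (a) follows from (4).

(b) Take every $\tau_j=1$ and uniform $z$. Consider the first slot of stage $j$, and fix the keys, all coins and $z_{<j}$.

Suppose neither node sends a message during this slot, both under claims $(1,0)$ and under claims $(0,1)$. Then neither sends one under $(1,1)$, and the coordinator acts identically in all three cases. It must therefore fail on $(1,0)$ or on $(1,1)$. This situation has probability at most $1/8$.

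Each stage thus causes at least $7/16$ messages in expectation. Summing over stages and averaging over the two nodes and the inputs proves (b). ■

### B. Ball-Shaped Zones

*Theorem 6.2:* Let $k=2$, $d\ge2$, $\Delta\le\gamma\le R/(50d^2)$ and $T\ge(bR/\Delta)^4$. There is a statistic, with a ball as the admissible region, for which the following holds. Every $(b,\gamma,1/16)$-monitor requires some node to send $\Omega(bd\log(R/\gamma))$ messages in expectation on some input with $\mathrm{OPT}(T)\le b$. If the monitor is $\epsilon$-differentially private, then
$$\epsilon=\Omega\!\left(\frac{b\,d\,\Delta}{\gamma}\,\log\frac R\gamma\,\log T\right).$$

*Proof:* Let $\nu=\lfloor\log_{25}(R/(2d\gamma))\rfloor$. The hypotheses give $\nu\ge\frac14\log_{25}(R/\gamma)$ and $\delta\le1/50$.

Use $b$ epochs. Each has one stage for every pair $(i,l)\in[d-1]\times[\nu]$, in lexicographic order, so $J=b(d-1)\nu$. With an orthonormal coordinate basis $e_0,\dots,e_{d-1}$, set
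$$\chi_l=5^{l-\nu},\qquad u_{i,l}=\sqrt{1-\chi_l^2}\;e_0+\chi_le_i,\qquad o_{i,l}=(2\delta/\chi_l)\,e_i.$$
Any combination of the offsets of one epoch, with coefficients in $[-1,1]$, has squared length at most
$$(d-1)\Big(\tfrac54\cdot2\delta\cdot5^{\nu-1}\Big)^2\le\delta/2.$$
In particular, $\|g\|\le2$ on all streams.

We show that on a regular input one assignment covers each epoch. Let $c=\sum_jz_jo_j$, summed over the epoch. Give node 1 the ball $B(c,1)$ and node 2 the ball $B(-c,1)$. Their average is $A_0$, and both contain the origin.

In stage $j$, let $p_j$ denote node 1's offset sum and put $f=c-p_j$. Then $\|f\|^2\le\delta/2$. The later offsets in the same coordinate total at most a quarter of the current one, so
$$1.5\,\delta\le z_j\langle f,u_j\rangle\le2.5\,\delta.$$

Write $a=1-3\delta+4\delta x$. The owner's displacement from its center is $au_j-z_jf$, whose squared length is at most
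$$a(a-3\delta)+\delta/2\le(1+\delta)(1-2\delta)+\delta/2\le1.$$
The other node has $a=1-3\delta$ and displacement $au_j+z_jf$, whose squared length is at most
$$a(a+5\delta)+\delta/2=(1-3\delta)(1+2\delta)+\delta/2\le1.$$
Thus $\mathrm{OPT}(T)\le b$, and Lemma 6.1 applies.

Since $\|u_j\|_1\le\sqrt2$, we may take $K\le13\gamma/\Delta$ and $W\le R/\Delta$. Let $L$ be the largest power of two not exceeding $\sqrt T$. As $3J\le bR/\Delta$, the construction occupies
$$K+J(LK+W)\le3JL\cdot R/\Delta\le Lb(R/\Delta)^2\le T$$
rounds. Finally $\ell=\Omega(\log T)$, and Lemma 6.1 gives both bounds. ■

In this range $\log(dR/\gamma)=O(\log(R/\gamma))$ and $N=O(T)$. Theorems 5.5 and 5.6, with $\beta=1/16$, therefore match both bounds up to absolute constants.

### C. Arbitrary Convex Zones

*Theorem 6.3:* Let $k=2$, $d\ge2$ and $\Delta\le\gamma\le R/64$. Put $J=\lceil(R/64\gamma)^{(d-1)/2}\rceil$, and let $T\ge27\sqrt d\,J\gamma/\Delta$. Replace the balls in Definition 3.1 by arbitrary convex sets whose Minkowski average lies in $A_s$.

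For a suitable statistic, with a ball as the admissible region, every $(1,\gamma,1/16)$-monitor requires some node to send at least $7J/32$ messages in expectation on some input with $\mathrm{OPT}(T)=1$. If the monitor is $\epsilon$-differentially private, then $\epsilon\ge J\Delta/(576\sqrt d\,\gamma)$.

*Proof:* By a volume argument, the unit ball of $\mathbb R^{d-1}$ contains $J$ points at pairwise distance at least $4\sqrt\delta$. Lift them to the upper unit hemisphere in $\mathbb R^d$ to obtain $u_1,\dots,u_J$. Take zero offsets, $W=0$, $L=2$ and $K\le9\sqrt d\,\gamma/\Delta$. The construction occupies at most $3JK\le T$ rounds.

On a regular input, give each node the convex hull of its vectors. It suffices to check that the midpoint of any vector of node 1 and any vector of node 2 lies in $A_0$.

If at most one of the two vectors is a claim, the midpoint has norm at most $1-\delta$. If both are claims, they belong to different stages, and the norm is at most $(1+\delta)\sqrt{1-4\delta}\le1$. One convex assignment therefore covers all rounds, and Lemma 6.1 completes the proof. ■

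## VII. Discussion and Future Work

For two nodes in the range of Theorem 6.2, living as long as the best ball-shaped zones costs a factor $\Theta(d\log(R/\gamma))$ over the trusted baseline in the worst case. The upper bound extends to any number of nodes, with no growth in the number of reports per node. The shape of the benchmark matters: balls can be learned at a cost nearly linear in the dimension, whereas general convex zones cannot.

Several questions remain. The lower bounds concern two nodes, and a large network may be able to share the privacy cost among its members. They also use a specially constructed, non-additive statistic. For running counts, tree mechanisms [14], [15] avoid any dependence of the budget on $b$, so there the gain from our method is in the number of reports.

The private guarantee is proved for streams fixed in advance, because the hindsight centers must be independent of the noise. We have also not given an efficient implementation or an experimental evaluation. Algorithm 2 maximizes a concave function of polar volumes exactly, and may resend every zone after a violation. It would be useful to retain the same per-node bound with a cheaper potential and fewer zone updates.
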